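# On the Dimension of Monotone Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

A positional encoding is usually asked to do two things. It should tell neighbouring positions apart, and it should make nearby positions look more alike than distant ones. For a context of $n$ positions, the first requirement alone can be met in dimension $O(\log n)$. This paper determines the cost of meeting both.

If distances must be ordered exactly, the dimension must be linear in $n$. This is used to disprove the Monotonicity Conjecture of Cirrincione (2026). If distances need only be ordered up to a fixed ratio, the least dimension lies between $c\log^3 n/\log\log n$ and $C\log^3 n$. The lower bound in this *Cubic Law* holds for every dot-product attention score, whether learned, sinusoidal, rotary or content-dependent, and it uses monotonicity only towards the past. When the range of the scores may be $R$ times the margin between neighbours, the answer is $(\log n/\log R)^3$, up to powers of $\log\log n$.

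The sinusoidal encoding, with slightly perturbed frequencies, attains the cubic rate. Its geometric frequency schedule is also shown to be essentially forced among rotary encodings of comparable size.

## 1 Introduction

The sinusoidal encoding (Vaswani et al., 2017) and its rotary form, RoPE (Su et al., 2021), use frequencies in geometric progression. A standard argument for this choice is that it makes similarity decay with distance. Wang et al. (2021) list such monotonicity among the basic properties of an encoding. Cirrincione (2026) conjectures that training produces it, and asks what an optimal encoding is and how few dimensions it needs. Three questions arise.

**Can an encoding be exactly monotone?** Only at a prohibitive cost. In an exactly monotone encoding of dimension $d$, typical neighbours are within $O(\sqrt{d/n})$ times the diameter (Theorem 2). This gives a corpus that satisfies the hypothesis of the Monotonicity Conjecture but has no monotone minimiser, or even near-minimiser (Proposition 3).

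**What does approximate monotonicity cost?** Suppose that a key must score at least as high as any key $1+\eta$ times farther away, and that the range of the scores is at most $R$ times the margin between neighbours. The least dimension is then

$$
\frac1{\eta^2}\Big(\frac{\log n}{\log R}\Big)^3
$$

up to lower-order logarithmic factors (Theorem 4).

**Is the geometric schedule the right one?** It is, asymptotically. A perturbed sinusoidal encoding is monotone up to a fixed ratio in dimension $O(\log^3 n)$ (Theorem 7). No dot-product mechanism with the same range improves on this by more than a factor $O((\log\log n)^4)$. Conversely, a monotone rotary score of polylogarithmic size needs $\log^{3-o(1)}n$ frequencies in *every* band $[n^{-\theta_2},n^{-\theta_1}]$ (Theorem 8).

**Relationship to earlier work.** Barbero et al. (2025) observe that RoPE scores need not decay. Zilberman and Rosset (2026) show that, for random unit queries and keys, the scores fluctuate at scale $d^{-1/2}$ at long range. Wu, Du and Peng (2026) derive a context limit for RoPE from a conflict between positional sensitivity and stable token preferences. Wu, Liu and Jadbabaie (2026) match frequencies to the scales of the data, and Li et al. (2026) give an economy argument for geometric ladders. These analyses stay within the rotary family. For arbitrary encodings, the baseline is the packing bound $d\gtrsim\log n/\log R$, which the Cubic Law raises to the third power.

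Ordering distances up to a ratio is the relaxation studied for ordinal embeddings by Alon et al. (2008). The lower bound below ends with a rank inequality of Alon (2009), in the triangular form due to Milo (2026). The new step is to extract a large, nearly triangular matrix from order information alone. The constructions use random Fourier features (Rahimi and Recht, 2007) and the reuse of coordinates across scales (Assouad, 1983).

**Hierarchy of contributions.** Theorem 4 is the main result, and Proposition 6 is its core. Theorems 7 and 8 give the consequences for frequency schedules. Section 3 explains why a tolerance is needed and can be read independently.

## 2 Background and Notation

Logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change.

**Scores.** A *score matrix* is any $S\in\mathbb R^{n\times n}$. An attention head of dimension $d$, on any fixed input, produces a matrix $S_{ij}=\langle q_i,k_j\rangle$ of rank at most $d$. The *drop* at lag $t$ in row $i$ is

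$$
F_i(t)=S_{ii}-S_{i,i-t},\qquad 1\le t<i .
$$

The *margin* is $\gamma=\min_{i\ge2}F_i(1)$. The *dynamic range* is

$$
\gamma^{-1}\max_{i,j,k}|S_{ij}-S_{ik}|,
$$

and it is infinite if $\gamma\le0$. The maximum includes entries that a causal mask would hide.

**Definition 1 (Monotonicity with tolerance).** Let $0<\eta\le1$. A score matrix is *$\eta$-monotone* if

$$
F_i(s)\le F_i(t)\qquad\text{whenever } s\ge1 \text{ and } (1+\eta)s\le t<i .
$$

The least rank of an $\eta$-monotone $n\times n$ matrix with dynamic range at most $R$ is denoted by $d^*(n,\eta,R)$.

Since $\eta\le 1$, such a matrix satisfies $F_i(t)\ge F_i(1)\ge\gamma$ for all $t$. No symmetry or shift invariance is assumed, and each row may decay in its own way.

**Encodings.** An encoding $P$ with rows $p_1,\dots,p_n\in\mathbb R^d$ is assigned the score matrix $S_{ij}=2\langle p_i,p_j\rangle-\|p_j\|^2$. This has rank at most $d+1$ and drops $F_i(t)=\|p_i-p_{i-t}\|^2$. Its dynamic range is $\operatorname{diam}(P)^2/\min_i\|p_{i+1}-p_i\|^2$.

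An encoding is *exactly monotone* if $\|p_i-p_j\|\le\|p_i-p_k\|$ whenever $|i-j|\le|i-k|$.

**The Monotonicity Conjecture.** Let $\mu_i$ be the distribution of the token at position $i$, and let $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ be the Hellinger distance. Suppose that $d_H(\mu_i,\mu_j)\le d_H(\mu_i,\mu_k)$ whenever $|i-j|\le|i-k|$. Cirrincione (2026) conjectures that every minimiser of the loss is then exactly monotone. The loss is regarded as a differentiable, coercive function of $P$, with all other parameters fixed.

## 3 The Cost of Exact Monotonicity

Exactly monotone encodings are discrete curves with increasing chords (Rote, 1994). The quantity that matters here is the sum of their squared steps.

**Theorem 2 (Linear cost).** Every exactly monotone encoding in $\mathbb R^d$ satisfies

$$
\sum_{i<n}\|p_{i+1}-p_i\|^2\le 2d\,\operatorname{diam}(P)^2 .
$$

In particular, dynamic range $R$ requires $d\ge(n-1)/(2R)$.

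*Proof.* Put $D_{ij}=\|p_i-p_j\|^2$, and let $\Gamma$ be the Gram matrix of the steps $p_{i+1}-p_i$. Then

$$
2\Gamma_{ij}=(D_{i,j+1}-D_{ij})-(D_{i+1,j+1}-D_{i+1,j}).
$$

Each row of $D$ decreases to zero and then increases, so its total variation is at most $2\operatorname{diam}(P)^2$. The absolute row sums of $\Gamma$, and hence its eigenvalues, obey the same bound. Since $\operatorname{rank}\Gamma\le d$, the trace is at most $2d\operatorname{diam}(P)^2$. ∎

**Proposition 3 (The Monotonicity Conjecture is false).** Let $n\to\infty$ through multiples of $4$, and let $5\le d=o(n/\log^2n)$. There are a labelled corpus and a one-head attention classifier with a smooth, coercive loss $\mathcal L(P)$ such that:

1. $d_H(\mu_i,\mu_j)$ is a strictly increasing function of $|i-j|$;
2. $\min_P\mathcal L(P)\le0.42$ for large $n$;
3. $\mathcal L(P)\ge\log 2-o(1)$, uniformly over exactly monotone $P$.

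*Proof.* The vocabulary is $\{\mathsf a,\mathsf b,\mathsf u,\mathsf v\}$. Choose $k$ uniformly in $\{1,\dots,n/2\}$, and place $\mathsf u,\mathsf v$ at positions $2k-1,2k$ in uniformly random order. The label is $y=1$ if $\mathsf u$ comes second, and $y=-1$ otherwise. Every other position $i$ independently holds $\mathsf a$ with probability $\cos^2(i/n)$, and $\mathsf b$ otherwise. Then

$$
d_H(\mu_i,\mu_j)=2\sqrt{1-2/n}\;\sin\frac{|i-j|}{2n},
$$

which proves (1).

Embed the four tokens as the basis vectors $e_1,\dots,e_4$, and let $x_i$ be the token embedding plus $p_i$. Define

$$
z=\sum_i \operatorname{softmax}_i\!\big(\log(n-1)\,\langle x_i,e_3\rangle\big)\,\langle x_i,e_5\rangle,
\qquad
\mathcal L(P)=\mathbb E\log(1+e^{-yz})+\frac{\|P\|_F^2}{40n}.
$$

For $p_i=2(-1)^ie_5$, the output is $z=y(1-\frac1{n-1})$. The loss tends to $\log(1+e^{-1})+0.1<0.42$, which proves (2).

Now let $P$ be exactly monotone with $\mathcal L(P)\le\log2$. Then $\rho^2=\|P\|_F^2/n\le28$. By Markov's inequality, there are $i_0\le n/4$ and $j_0>3n/4$ with $\|p_{i_0}\|,\|p_{j_0}\|\le2\rho$. Every index is closer to one of $i_0,j_0$ than these are to each other. Monotonicity therefore gives $\|p_i\|\le6\rho$ for all $i$.

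The output $z$ is invariant under permutations of the vectors $x_i$. On vectors of bounded norm, it is $O(\log n)$-Lipschitz with respect to $\max_i\|x_i-x_i'\|$. Exchanging $\mathsf u$ and $\mathsf v$ thus changes $z$ by $O(\log n)\|p_{2k}-p_{2k-1}\|$, while it reverses $y$. Theorem 2 and the Cauchy–Schwarz inequality give

$$
|\mathbb E[yz]|=O\big(\sqrt{d/n}\,\log n\big)=o(1).
$$

Statement (3) follows from $\log(1+e^{-x})\ge\log2-x/2$. ∎

**Remark.** Cirrincione (2026) argues for the conjecture in a linearised regime. The last step of that argument compares two distances using only an upper bound on each, so it does not establish their order.

The example also answers that paper's question of whether lower *stress*, meaning closer agreement with the Hellinger distances, implies better performance. The centred zero-stress encoding is bounded and exactly monotone, so its logistic loss is asymptotically no better than chance. The alternating encoding classifies every input correctly.

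## 4 The Cubic Law

**Theorem 4 (Cubic Law).** Let $n\ge16$, $0<\eta\le1$ and $4\le R\le n$. Put

$$
\kappa=\frac{\log n}{\log R},\qquad \ell=\log\frac{\log n}{\eta}.
$$

Then

$$
d^*(n,\eta,R)\le \frac{C}{\eta^{2}}\min\{\log^3n,\ \kappa^3\ell^2\}.
$$

If $\kappa\ge C\ell\log(2/\eta)$, then also

$$
d^*(n,\eta,R)\ge \frac{c\,\kappa^3}{\eta^2\,\ell\,\log^3(2/\eta)} .
$$

In particular, for fixed $\eta$ and $R$, the least dimension is $\Omega(\log^3n/\log\log n)$ and $O(\log^3n)$.

The exponent has a simple interpretation. There are about $\log n$ scales of distance, so at a typical scale the score can fall by only a $1/\log n$ share of its range. Separating neighbours creates fluctuations at long lags, and over polynomially many pairs these reach size roughly $\sqrt{\log n/d}$. Monotonicity requires the fall to exceed the fluctuations.

This section proves the lower bound. The two upper bounds are proved in Section 5.1 and Appendix A.

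### 4.1 Nearly triangular matrices

Milo (2026) states the following bound for constant $R$. His argument is reproduced because the dependence on $R$ is needed.

**Lemma 5 (Alon, Milo).** Let $0<\varepsilon\le1/8$ and $R\ge1$. Let $A\in\mathbb R^{N\times N}$ satisfy $A_{ii}=1$, $|A_{ij}|\le\varepsilon$ for $j<i$, and $|A_{ij}|\le R$ for all $i,j$. If $\tau$ is a positive integer with $N\ge3\tau\varepsilon^{-2\tau}\log(R/\varepsilon)$, then

$$
\operatorname{rank}A\ge\frac{\tau}{20\varepsilon^2}.
$$

*Proof.* Let $r=\operatorname{rank}A$, and write $A_{ij}=\langle u_i,v_j\rangle$ with the $v_j$ spanning $\mathbb R^r$. Put $q=1+\varepsilon^2$ and $\lambda=\varepsilon^2R^{-2}q^{-N}$. Define positive definite matrices

$$
V_0=\lambda\sum_{j=1}^Nq^jv_jv_j^\top,\qquad V_i=V_{i-1}+q^iv_iv_i^\top .
$$

Summing geometric series gives $\langle u_i,V_{i-1}u_i\rangle\le q+q^i\le2q^i$. Since $\langle u_i,v_i\rangle=1$, the Cauchy–Schwarz inequality gives

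$$
\frac{\det V_i}{\det V_{i-1}}=1+q^i\langle v_i,V_{i-1}^{-1}v_i\rangle\ge\frac32 .
$$

As $V_N=(1+1/\lambda)V_0$, it follows that

$$
N\log\tfrac32\le r\big(N\varepsilon^2+3\log(R/\varepsilon)\big).
$$

Apply this inequality to the entrywise $\tau$-th power of $A$, with parameters $\varepsilon^\tau$ and $R^\tau$. By the assumption on $N$, that power has rank at least $\varepsilon^{-2\tau}/5$. Its rank is also at most $\binom{r+\tau-1}{\tau}\le(e(r+\tau)/\tau)^\tau$. Hence $r+\tau\ge\tau/(5e\varepsilon^2)$, and the claim follows from $\varepsilon\le1/8$. ∎

### 4.2 The growth inequality

The next result says that a monotone score of low rank cannot stay nearly constant across many scales.

**Proposition 6 (Growth inequality).** Let $S$ be $\eta$-monotone with dynamic range at most $R$, where $R\ge4$. Let $h,K$ be positive integers, let $0<g\le1$, and put

$$
J=\Big\lceil\frac1{2\eta}\Big\rceil,\qquad b=6J+1,\qquad H=hb^{K+1},\qquad \Lambda=\log\frac K{g\eta}.
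$$

Call row $i$ *flat* if $i>H$ and $F_i(H)\le(1+g)F_i(h)$. If $K\ge2000(\Lambda+\log\log R)$ and at least $n/4$ rows are flat, then

$$
\operatorname{rank}S\ge 2^{-22}\,\frac{K^3}{g^2\eta^2\Lambda}.
$$

*Proof.* *Step 1: oscillations add.* For each level $1\le k\le K$, put $u_k=hb^{k-1}$. Define the bands of lags

$$
I_{k,r}=\big[(6r-1)u_k,\ (6r+1)u_k\big]\cap\mathbb Z,\qquad 1\le r\le J .
$$

Consider the list $\{h\},I_{1,1},\dots,I_{1,J},I_{2,1},\dots,I_{K,J},\{H\}$. The least element of each set is at least $1+\eta$ times the greatest element of the preceding set. Within a level, this holds because $r\le J-1$ implies $\eta(6r+1)\le4$. In all other cases the ratio is at least $5$.

Thus the maximum of $F_i$ on each set is at most its minimum on the next. Let $o_i(k,r)$ be the maximum minus the minimum of $F_i/F_i(h)$ on $I_{k,r}$. For every flat row, telescoping gives

$$
\sum_{k,r}o_i(k,r)\le g .
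$$

*Step 2: one band per level.* Choose $r_1,\dots,r_K$ uniformly in $\{1,\dots,J\}$. For a flat row, $\sum_ko_i(k,r_k)$ has mean at most $g/J\le2g\eta$. It is therefore at most $4g\eta$ with probability at least $1/2$. Fix a choice for which this bound holds on a set $G$ of at least $n/8$ flat rows.

Put $\varepsilon=64g\eta/K$. The hypothesis gives $K>512$, so $\varepsilon\le1/8$. For $i\in G$, the set of exceptional levels

$$
U_i=\{k:o_i(k,r_k)>\varepsilon\}
$$

has at most $K/16$ elements.

*Step 3: many positions that avoid their exceptional levels.* Put $T_k=6r_ku_k$. Since $T_k\le(b-1)u_k$,

$$
\sum_{k'<k}T_{k'}\le u_k-h. \tag{1}
$$

The sums $T(\sigma)=\sum_k\sigma_kT_k$, for $\sigma\in\{0,1\}^K$, are therefore distinct and lie in $[0,n)$. Two such sums are ordered by the highest digit at which they differ.

For each $\sigma$ and each $i\in G$, exactly one integer $x\in(-n,n]$ satisfies $x+T(\sigma)=i$. Hence, for some $x$, at least $2^K/16$ of the points $x+T(\sigma)$ lie in $G$. Label each such point $i$ by the set $U_i$ together with the restriction of $\sigma$ to $U_i$. The number of possible labels is at most

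$$
\sum_{j\le K/16}\binom Kj2^j\le16^{K/16}\Big(1+\frac18\Big)^K\le2^{K/2}.
$$

So some set $\mathcal I$ of $N\ge2^{K/2}/16$ points shares one label.

Let $j<i$ belong to $\mathcal I$, and let $k$ be the highest digit at which they differ. They agree on $U_i$, so $k\notin U_i$. By (1), $|i-j-T_k|\le u_k-h$. Both $i-j$ and $i-j+h$ therefore lie in $I_{k,r_k}$, and

$$
|F_i(i-j+h)-F_i(i-j)|\le\varepsilon F_i(h). \tag{2}
$$

*Step 4: the rank bound.* Every element of $\mathcal I$ exceeds $h$, so one may define

$$
A_{ij}=\frac{S_{ij}-S_{i,j-h}}{F_i(h)},\qquad i,j\in\mathcal I .
$$

This matrix is obtained by taking differences of columns of $S$ and then selecting and rescaling rows. Hence $\operatorname{rank}A\le\operatorname{rank}S$. Its diagonal entries equal $1$. By (2), $|A_{ij}|\le\varepsilon$ for $j<i$. Since $F_i(h)\ge\gamma$, all its entries are at most $R$ in absolute value.

Take $\tau=\lfloor K/(20\Lambda)\rfloor\ge K/(40\Lambda)$. Both $\log(1/\varepsilon)$ and $\log(3\tau)$ are at most $\Lambda$, so

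$$
\log\big(3\tau\varepsilon^{-2\tau}\log(R/\varepsilon)\big)\le \frac K{10}+2\Lambda+\log\log R\le\frac K9\le\log N .
$$

Lemma 5 now gives

$$
\operatorname{rank}S\ge\frac K{40\Lambda}\cdot\frac{K^2}{20\cdot64^2g^2\eta^2}\ge2^{-22}\frac{K^3}{g^2\eta^2\Lambda}.\qquad∎
$$

### 4.3 Proof of the lower bound

Let $b$ be as in Proposition 6, so that $7\le b\le10/\eta$. Put

$$
w=2\lceil\log_2R\rceil,\qquad K=\Big\lfloor\frac{\log(n/2)}{w\log b}\Big\rfloor-1,\qquad h_a=b^{a(K+1)}\quad(0\le a\le w).
$$

Then $h_w\le n/2$. The assumption on $\kappa$ gives $c\kappa/\log(2/\eta)\le K\le\log n$.

For every $i>n/2$,

$$
0<F_i(h_0)\le F_i(h_1)\le\dots\le F_i(h_w)\le R\,F_i(h_0).
$$

At most $w/2$ of the $w$ successive ratios can exceed $2$. By averaging, there is an $a$ such that $F_i(h_{a+1})\le2F_i(h_a)$ for at least $n/4$ of these rows.

Apply Proposition 6 with $h=h_a$ and $g=1$. Both $\Lambda$ and $\log\log R$ are at most $\ell$, so its hypothesis on $K$ holds when the constant in the assumption on $\kappa$ is large enough. The conclusion $\operatorname{rank}S\ge2^{-22}K^3/(\eta^2\ell)$ is the required bound. ∎

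**Remark (The role of the range).** The causal ALiBi score $S_{ij}=j-i$ (Press et al., 2022) is monotone with rank $2$, but its dynamic range is $n-1$. The score $e^{j-i}$ has rank $1$ and is bounded on the past, but its masked entries are exponentially large. Some control of the range, including the masked entries, is therefore necessary.

## 5 A Dimension-Optimal Encoding

### 5.1 The sinusoidal encoding attains the cubic rate

For frequencies $\omega_k$, the sinusoidal encoding is $p_i=(\cos\omega_ki,\ \sin\omega_ki)_k$. Its Gram matrix has entries $\sum_k\cos(\omega_k(i-j))$. This is also the RoPE score when the query and key both equal $(1,0,1,0,\dots)$.

The usual schedule with base $B$ and $m$ frequencies is $\omega_k=B^{-k/m}$. Below, each frequency is moved at random within its own cell of that grid.

**Theorem 7 (Optimality of the sinusoidal encoding).** Let $n\ge2$, $B=10n$ and $m\ge10^6\eta^{-2}\log^3B$. Set

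$$
\omega_k=B^{-(k+\xi_k)/m},\qquad 0\le k<m,
$$

where the $\xi_k$ are independent and uniform on $[0,1]$. With probability at least $1-n^{-2}$, both of the following hold.

1. The sinusoidal encoding in $\mathbb R^{2m}$ is $\eta$-monotone, with dynamic range at most $10\log B$.
2. After $m$ further independent frequencies, uniform on $[0,\pi]$, are appended, the encoding in $\mathbb R^{4m}$ is $\eta$-monotone, with dynamic range at most $4$.

*Proof.* In the first encoding, the squared distance at lag $t$ is proportional to

$$
f(t)=\frac{\log B}{m}\sum_{k<m}(1-\cos\omega_kt).
$$

Its mean is

$$
\varphi(t)=\int_{t/B}^{t}\frac{1-\cos y}{y}\,dy .
$$

For each $t$, Hoeffding's inequality gives

$$
\Pr\Big(|f(t)-\varphi(t)|>\frac\eta{400}\Big)\le2\exp\Big(-\frac{m\eta^2}{320000\log^2B}\Big)\le2B^{-3}.
$$

The corresponding sum $f_0(t)$ over the appended frequencies has mean $\log B$ at every positive integer, and obeys the same deviation bound. With probability at least $1-n^{-2}$, both sums are within $\eta/400$ of their means for all $1\le t<n$.

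The integral of $1-\cos y$ over any unit interval is at least $1-2\sin\frac12>0.04$. Hence, for each integer $s\ge1$,

$$
\int_s^{s+1}\frac{1-\cos y}y\,dy\ge\frac{0.04}{s+1}\ge0.02\log\frac{s+1}s .
$$

Also, $1-\cos y\le0.005$ for $0\le y\le n/B$. For positive integers with $(1+\eta)s\le t<n$, it follows that

$$
\varphi(t)-\varphi(s)\ge0.015\log(t/s)\ge0.015\,\eta\log2>\frac\eta{100}.
$$

This exceeds the total error in comparing two values of $f$, or two values of $f+f_0$. Both encodings are therefore $\eta$-monotone.

Finally, $0\le f\le2\log B$. The inequality $1-\cos y\ge11y^2/24$ on $[0,1]$ gives $\varphi(1)\ge0.22$, so $f(1)\ge0.2$. This proves the first bound on the range. All values of $f+f_0$ lie in $[\log B-\frac1{400},\ 3\log B+\frac1{400}]$, which proves the second. ∎

Part (2) gives the first upper bound of Theorem 4. For fixed $\eta$ and the range in part (1), Theorem 4 requires dimension $\Omega(\log^3n/(\log\log n)^4)$ of every competing mechanism.

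### 5.2 The geometric schedule is forced

A geometric schedule spreads the exponents $\log(1/\omega_k)/\log n$ evenly over $[0,1]$. The next theorem shows that no interval of exponents can be neglected, whatever the amplitudes and phases.

**Theorem 8 (Necessity of every frequency band).** Fix $A\ge1$ and $0\le\theta_1<\theta_2\le1$, and write $L=\log n$. Consider a rotary score

$$
S_{ij}=\psi(i-j),\qquad\psi(t)=\sum_{k=1}^ma_k\cos(\omega_kt+\phi_k),\qquad\omega_k\in[0,\pi],
$$

with $\psi(0)-\psi(1)=1$. Suppose that $S$ is $\frac12$-monotone, $m\le L^A$ and $\sum_k|a_k|\le L^A$. For large $n$, the number $M$ of frequencies in $[n^{-\theta_2},n^{-\theta_1}]$ satisfies

$$
M\ge c'\frac{\log^3n}{(\log\log n)^4},
$$

where $c'>0$ depends only on $A,\theta_1,\theta_2$.

*Proof.* The plan is to isolate the band by smoothing and subsampling, and then apply Theorem 4 to it. Put

$$
\delta=\frac{\theta_2-\theta_1}8,\qquad Q=\lceil n^{\theta_1+3\delta}\rceil,\qquad K=\Big\lfloor\frac{\delta L}{\log7}\Big\rfloor-1,\qquad h=2Q,\qquad H=7^{K+1}h .
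$$

The matrix $S$ is $1$-monotone, and its rank and dynamic range are both at most $2L^A$. Apply Proposition 6 with $\eta=1$ and $g=L^{-A}$. Its rank bound exceeds $2L^A$, and $H=o(n)$. Since all rows have the same drops, no row is flat. Therefore

$$
\psi(h)-\psi(H)\ge L^{-A}. \tag{3}
$$

Define $\tilde\psi(t)=Q^{-1}\sum_{v=1}^Q\psi(t+v)$, $D=2H$ and $N=\lfloor n^\delta\rfloor$. Then $ND\le8n^{\theta_2-3\delta}$. Monotonicity gives $\tilde\psi(0)\ge\psi(h)$ and $\tilde\psi(D)\le\psi(H)$. Moreover, $tD+v\ge\frac32(sD+v)$ whenever $t\ge2s\ge2$ and $v\le Q$. Together with (3), this yields

$$
\tilde\psi(0)-\tilde\psi(D)\ge L^{-A},\qquad \tilde\psi(sD)\ge\tilde\psi(tD)\quad(2\le2s\le t<N). \tag{4}
$$

Averaging multiplies the amplitude at frequency $\omega$ by at most $\min\{1,\pi/(Q\omega)\}$. For $\omega>n^{-\theta_1}$, this is at most $\pi n^{-3\delta}$. A term with $\omega<n^{-\theta_2}$ varies on $[0,ND]$ by at most $8n^{-3\delta}$ times its amplitude. On that interval, therefore,

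$$
\tilde\psi(t)=\text{constant}+\chi(t)+O(L^An^{-3\delta}),
$$

where $\chi$ is a sum of $M$ sinusoids and $|\chi|\le L^A$ everywhere.

Consider the $N\times N$ matrix

$$
S'_{ij}=\chi\big((i-j)D\big)-n^{-2\delta}(i-j).
$$

Its rank is at most $2M+2$. For large $n$, the linear term dominates the error $O(L^An^{-3\delta})$ in any comparison of distinct lags. By (4), $S'$ is $1$-monotone with margin at least $L^{-A}$, so its dynamic range is at most $3L^{2A}$. Theorem 4, applied to $S'$, gives $2M+2=\Omega(L^3/\log^4L)$. ∎

Thus, in such a schedule with $O(\log^3n)$ frequencies, every fixed interval of exponents holds a share $\Omega((\log\log n)^{-4})$ of them.

## 6 Discussion and Conclusion

**What has been established.** At bounded dynamic range, three requirements have three different costs. The first row below is classical, and the other two are proved here.

| Requirement | Least dimension |
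|---|---|
| All positions separated | $\Theta(\log n)$ |
| Separated, with distances ordered up to a fixed ratio | $\log^{3-o(1)}n$ |
| Separated, with distances ordered exactly | $\Theta(n)$ |

The last row is attained by the regular simplex, and it explains why the Monotonicity Conjecture fails. The middle row gives a precise sense in which the sinusoidal encoding is nearly optimal, with no assumption on the corpus or on the shape of the decay.

**Open problems.** The remaining factor $\log\log n$ at fixed $\eta$ and $R$ comes from the factor $\log(1/\varepsilon)$ in Alon's rank bound. It is not known whether it can be removed here. Nor is it shown that the unperturbed progression $B^{-k/m}$ achieves the cubic rate for a suitable base.

**Limitations.** The results are asymptotic, and the constants are too large to prescribe a head dimension for current models. Monotonicity is required for every eligible pair of lags, and a version allowing a fraction of violations may be cheaper. The Cubic Law gives the cost of decay in one encoding or one attention head. It does not assert that every trained head needs to decay.

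## Appendix A: Encodings with Large Dynamic Range

This appendix proves the bound $d^*\le C\eta^{-2}\kappa^3\ell^2$. The construction makes the squared distance at lag $t$ nearly proportional to $t^\alpha$. It follows the scheme of Assouad (1983); see also Gottlieb and Krauthgamer (2015).

**Parameters.** Put $\alpha=\log(R/2)/\log n$, so that $1/(2\kappa)\le\alpha<1$. For a small absolute constant $c_1$ and a large absolute constant $C_1$, set

$$
\varepsilon=c_1\alpha\eta,\qquad W=\Big\lceil\frac2\alpha\log\frac1\varepsilon\Big\rceil,\qquad\nu=\Big\lceil\frac{C_1\alpha W}{\varepsilon^2}\Big\rceil .
$$

For $t>0$, let $G(t,x)=e^{\alpha x}|\exp(\mathrm it e^{-x})-1|^2$. Then

$$
G(t,x)\le4t^\alpha e^{-\alpha|x-\log t|},\qquad\alpha\int_{\mathbb R}G(t,x)\,dx=c_\alpha t^\alpha. \tag{5}
$$

Here $c_\alpha=2\Gamma(1-\alpha)\cos(\pi\alpha/2)$, which lies between two positive absolute constants.

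**One block of scales.** For $0\le l<\nu W$, choose $x_l$ independently and uniformly in $[l/\nu,(l+1)/\nu]$. Define

$$
\Phi(s)=\Big(\sqrt{\alpha/\nu}\;e^{\alpha x_l/2}\exp(\mathrm is e^{-x_l})\Big)_l\in\mathbb C^{\nu W}.
$$

Then $f(t)=\|\Phi(s+t)-\Phi(s)\|^2=\frac\alpha\nu\sum_lG(t,x_l)$ has mean $\bar f(t)=\alpha\int_0^WG(t,x)\,dx$.

By (5), the squared ranges of the summands add up to at most $C\alpha t^{2\alpha}/\nu$. Hoeffding's inequality gives

$$
\Pr\big(|f(t)-\bar f(t)|>\varepsilon t^\alpha\big)\le2e^{-cC_1W}.
$$

Both $f$ and $\bar f$ are $2W$-Lipschitz, and $\varepsilon t^\alpha\ge e^{-2W}$ on $[e^{-W},e^{2W}]$. A union bound over a grid of mesh $e^{-4W}$ yields a choice of the $x_l$ such that

$$
|f(t)-\bar f(t)|\le3\varepsilon t^\alpha\qquad(e^{-W}\le t\le e^{2W}). \tag{6}
$$

**Reusing coordinates.** For $a\in\mathbb Z$, put $\Phi_a(s)=e^{\alpha aW/2}\big(\Phi(e^{-aW}s)-\Phi(0)\big)$. Its squared increment at lag $t$ is

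$$
f_a(t)=\frac\alpha\nu\sum_lG(t,x_l+aW).
$$

With congruences taken modulo $3$, define

$$
p_s=\Big(\sum_{a\equiv0}\Phi_a(s),\ \sum_{a\equiv1}\Phi_a(s),\ \sum_{a\equiv2}\Phi_a(s)\Big)\in\mathbb C^{3\nu W}.
$$

Fix $t>0$ and let $a_0=\lfloor(\log t)/W\rfloor$. If $|a-a_0|=j+1\ge2$, then (5) gives

$$
f_a(t)\le Ct^\alpha e^{-\alpha jW}\le Ct^\alpha\varepsilon^{2j}.
$$

The series therefore converge, and these distant blocks together contribute a vector of norm $O(\varepsilon t^{\alpha/2})$ to $p_{s+t}-p_s$.

The three blocks with $|a-a_0|\le1$ occupy different coordinates. By (5) and (6), their squared increments sum to $(c_\alpha+O(\varepsilon))t^\alpha$. Hence

$$
\|p_{s+t}-p_s\|^2=(1+O(\varepsilon))\,c_\alpha t^\alpha ,
$$

with an absolute implied constant.

Since $(1+\eta)^\alpha\ge1+\alpha\eta/2$, a small enough $c_1$ makes $p_1,\dots,p_n$ an $\eta$-monotone encoding with dynamic range at most $2n^\alpha=R$. Its real dimension is

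$$
6\nu W=O\big(\alpha^{-3}\eta^{-2}\log^2(1/\varepsilon)\big)=O(\eta^{-2}\kappa^3\ell^2).\qquad∎
$$
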